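# Minimum spanning tree with hop restrictions: which requirement graphs are easy?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G$ be a graph on $n$ vertices whose edges carry hop bounds 1 or 2, and let every pair of vertices have a cost. We seek a cheapest tree on these vertices that joins the ends of each edge of $G$ within its bound. The problem is known to be polynomial when $G$ is 2-vertex-connected, and NP-hard when $G$ is a star. We ask what happens for other graphs. Let $s$ be the largest number of components left by deleting one vertex of $G$. We solve the problem in $O(10^s n^2)$ time for arbitrary costs. Conversely, every graph without isolated vertices, with all bounds equal to 2, can be given metric costs that encode any 3-CNF formula with at most $\gamma s$ clauses, for an absolute constant $\gamma>0$. Thus, on an efficiently constructible sequence of such graphs, the problem is polynomial if $s=O(\log n)$, and under the Exponential Time Hypothesis it is not polynomial if $s/\log n\to\infty$.

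**Keywords:** Minimum spanning tree, Hop-restriction, Dynamic programming, Parameterized complexity.

## 1 Introduction

Let $V=\{1,\ldots,n\}$, and suppose that each pair $i,j$ has a cost $d_{ij}$ and a hop bound $u_{ij}$. A tree on $V$ is *feasible* if no pair is farther apart in it, counting edges, than its bound. Any pair may serve as a tree edge.

The MINIMUM SPANNING TREE WITH HOP RESTRICTIONS PROBLEM (RHMST) of Hassin and Levin [12] asks for a cheapest feasible tree. The pairs with finite bounds form the *requirement graph* $G=(V,E)$. Except in Section 7, we assume that $u_{ij}\in\{1,2,\infty\}$.

Hassin and Levin solved the case where $G$ is a Hamiltonian cycle, and then every 2-vertex-connected $G$, in $O(|E|^3n^3)$ time. For general $G$ and metric costs they gave a constant factor approximation.

When $G$ is a spanning star with all bounds equal to 2, we obtain the 2-HOP SPANNING TREE PROBLEM. It is NP-hard [1], and Dahl [5] studied its polytope. For the $k$-hop version, Althaus et al. [2] gave an $O(\log n)$-approximation in metric spaces, and Böhm et al. [3] gave exact algorithms for tree-like metrics. These works restrict the costs, whereas we restrict the requirements. Haeupler, Hershkowitz and Zuzic [10] approximate more general hop-constrained design problems, while violating the hop bounds.

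If all finite bounds equal 2, a tree $T$ is feasible exactly when $G\subseteq T^2$. The tree 2-spanners of Cai and Corneil [4] satisfy in addition $T\subseteq G$. The trees whose squares contain a Hamiltonian cycle or a Hamiltonian path are characterized in [11] and [16], respectively. There the tree is given and there are no costs.

We ask *for which requirement graphs the RHMST can be solved efficiently for all costs*. Feldmann and Marx [7] answered a question of this kind for directed Steiner networks. For the RHMST we know of no earlier answer even when $G$ is a Hamiltonian path. Our answer is in terms of
$$s=s(G)=\max_{v\in V}\ (\text{number of connected components of } G-v).$$

We first present an exact $O(10^sn^2)$-time algorithm for every $G$ and all real costs (Theorem 3.5). For 2-vertex-connected graphs $s=1$, so the time drops from $O(|E|^3n^3)$ to the optimal $O(n^2)$. The same bound holds for graphs with a Hamiltonian path, for connected claw-free graphs, and for connected graphs of bounded degree.

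Next we show that a large $s$ makes *every* graph without isolated vertices hard, whatever the rest of its structure (Theorem 5.2). Under the Exponential Time Hypothesis, this places the boundary of polynomial solvability for such graphs at $s=\Theta(\log n)$ (Corollary 5.3). With no complexity assumption, their polytope of feasible trees has extension complexity between $2^{\Omega(s/\log s)}$ and $O(9^sn^2)$. These lower bounds are for bound 2 on every edge of $G$.

Finally, we show two limits of the algorithm. A path together with isolated vertices is NP-hard. With hop bound 3 a Hamiltonian cycle is NP-hard, and with any fixed larger bound so is every efficiently constructible sequence of graphs without isolated vertices. We do not classify the graphs with many isolated vertices, nor all graphs for hop bound 3.

## 2 Preliminaries

We assume $n\ge2$, and write $(u,v)$ for an undirected edge. A nonempty vertex set is *connected* if it induces a connected subgraph of $G$. It is *adjacent to $z$* if it contains a neighbor of $z$ in $G$. A *block* is a maximal 2-vertex-connected subgraph or a cut edge. We identify blocks and components with their vertex sets. Parts of a partition may be empty unless stated otherwise.

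Denote by $\mathcal T_k(G)$ the set of trees on $V$ in which the ends of every edge of $G$ are at distance at most $k$. Let $\mathcal T(G)=\mathcal T_2(G)$, and let $P(G)$ be the convex hull of the incidence vectors of these trees. The *extension complexity* $\mathrm{xc}(P)$ is the least number of inequalities in a linear system whose solution set projects onto $P$.

**Observation 2.1** *(a) Subtract $1+\sum_e|d_e|$ from the cost of every pair with bound 1, and let $T$ be a cheapest member of $\mathcal T(G)$ for the new costs. If $T$ contains all these pairs, it is optimal for the RHMST. Otherwise the instance is infeasible.*

*(b) Adding $3\max_e|d_e|$ to all costs gives a metric with the same optimal trees.*

It therefore suffices to study minimization over $\mathcal T(G)$ with arbitrary costs.

Let $K$ be a block of $G-w$, and let $z\in K$. Denote by $B_w(z,K)$ the component of $G-\{w,z\}$ that contains $K\setminus\{z\}$. Denote by $A_w(z,K)$ the union of the sets $B_w(z,K')$ over the other blocks $K'$ of $G-w$ that contain $z$. The following facts about blocks are standard.

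**Observation 2.2** *The sets $B_w(z,K)$, for $K\ni z$, are distinct, and they are exactly the components of $G-\{w,z\}$ adjacent to $z$. The connected sets $A_w(y,K)\cup\{y\}$, for $y\in K\setminus\{z\}$, partition $B_w(z,K)$. The sizes of the blocks of $G-w$ sum to at most $2n$.*

In a rooted tree, denote by $p(x)$ the parent of $x$, and by $D(x)$ the set of proper descendants of $x$. For $X\subseteq V\setminus\{w\}$, a *$(w,X)$-tree* is a tree on $X\cup\{w\}$, rooted at $w$, in which every $x\in X$ satisfies
$$D(x)\text{ is a union of components of } G-\{x,p(x)\}. \tag{$*$}$$
The condition refers to the whole graph $G$, even when $X$ is small. A star with center $w$ always satisfies it.

**Lemma 2.3** *A tree on $V$, rooted at $w$, belongs to $\mathcal T(G)$ if and only if it is a $(w,V\setminus\{w\})$-tree.*

**Proof:** Condition $(*)$ fails at $x$ exactly when some $(a,b)\in E$ has $a\in D(x)$ and $b\notin D(x)\cup\{x,p(x)\}$. Up to exchanging $a$ and $b$, this says that both $x$ and $p(x)$ are inner vertices of the $a-b$ path in the tree. A path has two adjacent inner vertices exactly when it has at least three edges. ∎

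For a child $c$ of the root, the *branch* of $c$ is $D(c)\cup\{c\}$. Condition $(*)$ involves only $x$, $p(x)$ and $D(x)$. Hence any collection of branches, together with $w$, again satisfies $(*)$. Also, for disjoint $X'$ and $X''$, the union of a $(w,X')$-tree and a $(w,X'')$-tree is a $(w,X'\cup X'')$-tree.

The next lemma extends to partial trees the separation argument of [12, Lemmas 2.4 and 2.5].

**Lemma 2.4** *Consider a $(w,X)$-tree.*

*(a) If a connected set $C\subseteq V\setminus\{w\}$ meets the branch of $c$ and $c\notin C$, then $C\subseteq D(c)$.*

*(b) If a block $K$ of $G-w$ contains a vertex $z\notin X$, then every vertex of $K\cap X$ is a child of $w$.*

**Proof:** (a) The set $C$ lies in one component of $G-\{c,w\}$ and meets $D(c)$. Apply $(*)$.

(b) Otherwise $K$ meets $D(c)$ for some child $c$. The set $K\setminus\{c\}$ is connected and contains $z$. By (a), $z\in D(c)\subseteq X$, a contradiction. ∎

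**Lemma 2.5** *Let $R$ be a $(w,X)$-tree. Suppose that $X$ is partitioned into connected sets $A_1,\ldots,A_t,C_1,\ldots,C_q$, where $t\ge1$ and each $A_i$ contains a child of $w$. Then the sets $C_j$ can be distributed, whole, into disjoint sets $Y_1,\ldots,Y_t$ so that $R$ is a union of $(w,A_i\cup Y_i)$-trees, $i=1,\ldots,t$.*

**Proof:** Call a part *active* if it contains a child of $w$. By Lemma 2.4(a), a part that meets the branch of $c$ and does not contain $c$ lies in $D(c)$, and so is inactive.

For each active part, form a group from the branches of the children that it contains. By the previous paragraph, this group covers the part, meets no other active part, and contains every inactive part that it meets. Every branch belongs to exactly one group. Merging the groups of the active sets $C_j$ into the group of $A_1$ gives the required trees. ∎

## 3 An exact algorithm for general graphs

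In this section $G$ is arbitrary and the costs are real numbers. We use dynamic programming over subsets, in the manner of Dreyfus and Wagner [6], with components in place of terminals. The difficulty is that deleting the two ends of a tree edge may leave many components, even when $s=1$. We show that all but $2s-2$ of them can be processed in a fixed order.

For distinct $w,z$, call the components of $G-\{w,z\}$ the *pieces* of the pair. A piece is *full* if it is adjacent to both $w$ and $z$, and *loose* otherwise. The pieces not adjacent to $z$ are exactly the components of $G-w$ that do not contain $z$, and symmetrically for $w$. Hence a pair has at most $2s-2$ loose pieces.

A *$w$-set* is a union of components of $G-w$, and a *$wz$-set* is a union of pieces. Both may be empty.

Denote by $f(w,X)$ the minimum cost of a $(w,X)$-tree, so that $f(w,\emptyset)=0$. For a $wz$-set $X$ define
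$$h(w,z,X)=\min\{f(w,X')+f(z,X'')\}, \tag{1}$$
over the partitions of $X$ into $wz$-sets $X',X''$.

**Lemma 3.1** *For a $wz$-set $X$, the minimum cost of a $(w,X\cup\{z\})$-tree in which $z$ is a child of $w$ is $d_{wz}+h(w,z,X)$.*

**Proof:** Condition $(*)$ at $z$ says that $D(z)$ is a $wz$-set. The other conditions say that deleting $(w,z)$ leaves a $(z,D(z))$-tree and a $(w,X\setminus D(z))$-tree. ∎

Let $K$ be a block of $G-w$, let $\emptyset\ne J\subseteq K$, and let $Y$ be a $w$-set disjoint from $K$. Define
$$g(w,K,J,Y)=\min\sum_{y\in J}\bigl[d_{wy}+h(w,y,A_w(y,K)\cup Y_y)\bigr],$$
over the partitions of $Y$ into $w$-sets $Y_y$, $y\in J$. Directly from the definition,
$$g(w,K,\{y\},Y)=d_{wy}+h(w,y,A_w(y,K)\cup Y), \tag{2}$$
and for disjoint nonempty $J',J''$,
$$g(w,K,J'\cup J'',Y)=\min\{g(w,K,J',Y')+g(w,K,J'',Y'')\}, \tag{3}$$
over the partitions of $Y$ into $w$-sets $Y',Y''$.

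**Lemma 3.2** *If $Y$ is a nonempty $w$-set, then*
$$f(w,Y)=\min_{z\in Y}\{d_{wz}+h(w,z,Y\setminus\{z\})\}. \tag{4}$$
*If a $wz$-set $X$ contains exactly one piece adjacent to $z$, say $B_w(z,K)$, then*
$$f(w,X)=g\bigl(w,K,K\setminus\{z\},X\setminus B_w(z,K)\bigr). \tag{5}$$
*If it contains at least two pieces adjacent to $z$, then*
$$f(w,X)=\min\{f(w,X')+f(w,X'')\}, \tag{6}$$
*over the partitions of $X$ into nonempty $wz$-sets $X',X''$.*

**Proof:** Equation (4) follows from Lemma 3.1, since $w$ has a child. In (5) and (6), each candidate for the right-hand side is the cost of a union of trees that forms a $(w,X)$-tree. This proves "$\le$". For the reverse inequalities, take an optimal $(w,X)$-tree.

In (5), the set $Y=X\setminus B_w(z,K)$ is a $w$-set disjoint from $K$. By Lemma 2.4(b), every $y\in K\setminus\{z\}$ is a child of $w$. By Observation 2.2 we may apply Lemma 2.5, with the sets $A_w(y,K)\cup\{y\}$ as the $A_i$ and the components in $Y$ as the $C_j$. By Lemma 3.1, the resulting tree that contains $y$ costs at least $d_{wy}+h(w,y,A_w(y,K)\cup Y_y)$. Now sum over $y$.

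In (6), take two pieces of $X$ adjacent to $z$. Each contains a child of $w$, by Observation 2.2 and Lemma 2.4(b). Apply Lemma 2.5 with these pieces as $A_1,A_2$ and the other pieces of $X$ as the $C_j$. ∎

**Lemma 3.3** *Let $F',F''$ be disjoint unions of full pieces of the pair $w,z$, and let $L$ be a union of loose pieces. Then*
$$h(w,z,F'\cup F''\cup L)=\min\{h(w,z,F'\cup L')+h(w,z,F''\cup L'')\}, \tag{7}$$
*over the partitions of $L$ into $wz$-sets $L',L''$.*

**Proof:** Uniting the two trees rooted at $w$, and the two rooted at $z$, proves "$\le$".

Conversely, let a $(w,X_w)$-tree and a $(z,X_z)$-tree attain the left-hand side. By Lemma 2.4(b), each full piece in $X_w$ contains a child of $w$. Apply Lemma 2.5 with these pieces as the $A_i$, and sort the resulting trees according to whether $A_i\subseteq F'$ or $A_i\subseteq F''$. This splits the first tree into a $(w,(X_w\cap F')\cup L'_w)$-tree and a $(w,(X_w\cap F'')\cup L''_w)$-tree, where the $wz$-sets $L'_w,L''_w$ partition $X_w\cap L$. If $X_w$ has no full piece, take $L'_w=X_w$ and $L''_w=\emptyset$.

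Split the tree rooted at $z$ in the same way. By (1), the four trees together cost at least the term of (7) with $L'=L'_w\cup L'_z$ and $L''=L''_w\cup L''_z$. ∎

Fix an order on the full pieces of each pair, and on the vertices of each block. Call a subset of an ordered list *standard* if it is empty, a singleton, a prefix, a suffix, or the complement of a singleton. A list of length $t$ has at most $4t+1$ standard subsets. Every standard subset with at least two elements is a disjoint union of two nonempty standard subsets. We fix one such split for use in (3) and (7).

The algorithm keeps the following entries.

| Type | Entry | Range | Rule |
|---|---|---|---|
| I | $f(w,Y)$ | $Y$ is a $w$-set | (4), or 0 if $Y=\emptyset$ |
| II | $f(w,X)$, stored with $z$ | $X$ is a $wz$-set with at most one full piece and at least one piece adjacent to $z$ | (5) or (6) |
| III | $h(w,z,X)$ | $X$ is a $wz$-set whose full pieces form a standard subset | (1) for at most one full piece, otherwise (7) |
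| IV | $g(w,K,J,Y)$ | $J\subseteq K$ is nonempty and standard, and $Y$ is a $w$-set disjoint from $K$ | (2) or (3) |

**Lemma 3.4** *The rules refer only to entries of the table, the references are acyclic, and the rules have $O(9^sn^2)$ terms in total.*

**Proof:** In (4), the set $Y\setminus\{z\}$ contains all full pieces of $w,z$. In (2), the set $A_w(y,K)\cup Y$ contains all full pieces of $w,y$, except possibly $B_w(y,K)$. So both rules refer to type III. In (1) and (6), the sets on the right have at most one full piece, so the entries are of type I or II. In (5), the set $K\setminus\{z\}$ is standard. Rules (3) and (7) use standard splits.

Define the size of an $f$-entry or an $h$-entry as the cardinality of its last argument. Define the size of $g(w,K,J,Y)$ as $|Y|+\sum_{y\in J}(|A_w(y,K)|+1)$. Every reference decreases the size, except that references from $h$ to $f$ and from $f$ to $g$ may preserve it. Hence there is no cycle.

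By Observation 2.2, for a fixed $w$ the blocks of $G-w$ have total size at most $2n$, and the pairs $w,z$ have at most $2n$ full pieces altogether. So there are $O(n^2)$ triples $(w,K,J)$, each contributing at most $3^s$ terms. There are also $O(n^2)$ choices of a pair and a standard subset of its full pieces. Each contributes $O(3^{2s-2})$ terms, because a loose piece lies in the first set of a term, in the second, or in neither. Finally, (4) has at most $2^sn^2$ terms overall. ∎

```
HOP2
  input
    A requirement graph G with bounds 1 or 2, and real costs d.
  returns
    An optimal tree, or infeasible.
  begin
    Lower the costs of the pairs with bound 1 (Observation 2.1).
    Sparsify G and list the blocks and pieces (proof of Theorem 3.5).
    Evaluate f(1, V \ {1}) recursively by the table,
      storing each entry and a term that attains it.
    T := the tree obtained by tracing the stored terms.
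    if T contains every pair with bound 1
      then return T.
      else return infeasible.
  end HOP2
```
Figure 1: Algorithm HOP2

**Theorem 3.5** *For bounds in $\{1,2,\infty\}$ and arbitrary real costs, Algorithm HOP2 solves the RHMST in $O(10^{s(G)}n^2)$ time, with arithmetic operations counted at unit cost.*

**Proof:** Correctness follows from Observation 2.1 and Lemmas 2.3 and 3.2–3.4. It remains to bound the time for setting up and addressing the table.

Nagamochi and Ibaraki [15] find in linear time a spanning subgraph $G'$ with at most $3n$ edges and the following property: if $G$ has $j\le3$ internally disjoint $x-y$ paths, then so does $G'$. Suppose that a set $S$ with $|S|\le2$ separates in $G'$ the ends of an edge $(x,y)$ of $G-S$. Then a largest family of internally disjoint $x-y$ paths in $G'$ has at most two members. Adding $(x,y)$ gives a larger family in $G$, a contradiction. Hence $G-S$ and $G'-S$ have the same components. So $s(G')=s(G)$, and by Lemma 2.3, $\mathcal T(G')=\mathcal T(G)$. We replace $G$ by $G'$.

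For each $w$, we compute the components and blocks of $G-w$ in $O(n)$ time. We name each piece by its smallest vertex. Two passes over the block forest give the names of all sets $B_w(z,K)$ in $O(n)$ time. Such a piece is full exactly when it also occurs as some $B_z(w,K')$. A radix sort of the $O(n^2)$ records of pairs and names finds all these coincidences. The loose pieces of a pair are read from the component lists of $G-w$ and $G-z$.

An entry is addressed by a constant number of indices and at most $2s$ bits. The addresses in a term are found in $O(s^2)$ time by comparing names. By Lemma 3.4, the total time is $O(s^29^sn^2)=O(10^sn^2)$. ∎

**Remark 3.6** *The factor $n^2$ is necessary for every $G$ with all bounds equal to 2. Let all costs be 2. If a deterministic algorithm neither reads $d_e$ nor outputs $e$, then lowering $d_e$ to 1 makes a star through $e$ cheaper than its output.*

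The following passage from a dynamic program to a linear program is due to Martin, Rardin and Campbell [14].

**Corollary 3.7** *For every graph $G$, $\mathrm{xc}(P(G))=O(9^{s(G)}n^2)$.*

**Proof:** Take a variable for each entry, require it to be at most each term of its rule, and maximize the variable of $f(1,V\setminus\{1\})$. The true entries are feasible, and by induction they dominate every feasible solution. So the optimum is $\min\{d\cdot x:x\in P(G)\}$.

The dual has a variable $\lambda_\tau\ge0$ for each term $\tau$, and its other constraints are equations independent of $d$. Its objective is $d\cdot x(\lambda)$, where $x_e(\lambda)$ is the sum of $\lambda_\tau$ over the terms containing $d_e$. The image of the dual region under $x$ is thus a polyhedron with the same minimum as $P(G)$ in every direction. Therefore it equals $P(G)$. ∎

## 4 $G$ is a star or a matching

In this section we treat the two hard graphs from which all others are derived. Denote by $S_t$ the star with $t$ edges, and by $M_t$ the matching with $t$ edges. The star is the 2-HOP SPANNING TREE PROBLEM, and for it we only put the familiar covering reduction into the form we need.

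A family $\mathcal F$ of trees *encodes* a family $\mathcal S$ of subsets of an edge set $Z$ if there is an integer cost vector $c$ such that
$$\mathcal S=\{T\cap Z:\ T\text{ has minimum $c$-cost in }\mathcal F\}.$$
In all our encodings, $c$ and $Z$ are computable in polynomial time.

**Observation 4.1** *Suppose that $\mathcal F$ encodes $\mathcal S$. Let $\omega$ be integer weights that vanish outside $Z$. If $T$ minimizes $(1+\sum_e|\omega_e|)\,c+\omega$ over $\mathcal F$, then $T\cap Z$ minimizes $\omega$ over $\mathcal S$. Also, $\mathrm{conv}(\mathcal S)$ is a projection of a face of $\mathrm{conv}(\mathcal F)$, so its extension complexity is no larger.*

**Lemma 4.2** *Let $H$ be a graph, and let $t=|V(H)|+|E(H)|+1$. Then $\mathcal T(S_t)$ encodes the vertex covers of $H$.*

**Proof:** Let $r$ be the center. Identify the leaves with the vertices of $H$, the edges of $H$, and one more vertex $o$. Give cost 0 to $(r,o)$, to $(r,v)$ and $(o,v)$ for $v\in V(H)$, and to $(v,e)$ whenever $v$ is an end of $e\in E(H)$. All other pairs cost 1. Let $Z=\{(r,v):v\in V(H)\}$.

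Given a vertex cover, join its vertices and $o$ to $r$, join the other vertices of $H$ to $o$, and join each $e$ to one of its ends in the cover. This is a feasible tree of cost 0. Conversely, in a feasible tree of cost 0, each $e$ has a common neighbor with $r$, and this neighbor is an end of $e$. So the vertices of $H$ joined to $r$ form a cover. ∎

**Lemma 4.3** *For $N\ge3$, $\mathcal T(M_{2N})$ encodes the Hamiltonian cycles of the complete digraph on $N$ nodes.*

**Proof:** Give each node $i$ two *ports* $i^-$ and $i^+$, and give each port $a$ a *partner* $a'$. The matching consists of the pairs $(a,a')$. The costs are as follows.

- The *inner edges* $(i^-,i^+)$, $i=2,\ldots,N$, cost $-1$.
- The *links* $(i^+,j^-)$, $i\neq j$, cost 0. They represent the arcs, and they form $Z$.
- For each link $(a,b)$, the edges $(a',b)$ and $(a,b')$ cost 1.
- All other pairs cost 3.

The cost of a tree is at least the sum of the degrees of the partners minus the number of inner edges used. The inequality is strict if an edge of cost 3 is used. Hence every tree costs at least $N+1$. Equality holds exactly when all partners are leaves, all inner edges are used, and no edge of cost 3 is used.

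Consider a feasible tree of cost $N+1$. The ports induce a tree with $2N-1$ edges, and $N$ of these are links. The only neighbor of $a'$ is a port $b$ such that $(a,b)$ is a link. Feasibility forces this link into the tree. So the $N$ links cover all $2N$ ports, and they define a permutation of the nodes. A cycle of this permutation that misses node 1 would give a cycle in the tree. Hence the links form a Hamiltonian cycle.

Conversely, the links of a Hamiltonian cycle and the inner edges form a path through all ports. For each of these links $(a,b)$, add $(a',b)$ and $(a,b')$. The result is a feasible tree of cost $N+1$. ∎

**Corollary 4.4** *There is a constant $\beta$ with the following property. From a 3-CNF formula with $m\ge1$ clauses, one can compute in polynomial time a number $t\le\beta m$ and integer costs such that satisfiability can be read from any cheapest member of $\mathcal T(S_t)$. The same holds with $M_t$ in place of $S_t$.*

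**Proof:** The standard reductions [8, Section 3.1] turn the formula into a vertex cover instance with $O(m)$ vertices and edges, and into a Hamiltonian cycle instance with $O(m)$ nodes. Apply Observation 4.1 to Lemma 4.2 with unit weights. Apply it to Lemma 4.3 with weight 0 on arcs that correspond to edges of the instance, and weight 1 on the others. ∎

## 5 Lower bounds when $G$ has no isolated vertices

In this section we find a large star or matching inside every such graph with large $s$, and show that the remaining requirements do not interfere with it.

**Lemma 5.1** *Let $G$ have no isolated vertices. Then either $\mathcal T(G)$ encodes $\mathcal T(S_t)$ for every $1\le t\le s(G)/2$, or it encodes $\mathcal T(M_t)$ for every such $t$.*

**Proof:** Choose $r$ so that $G-r$ has $s(G)$ components. There are two cases.

- At least half of the components are adjacent to $r$. Take $t$ of these, $C_1,\ldots,C_t$. Choose a neighbor $a_i\in C_i$ of $r$, and put $b_i=r$.
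- Otherwise, take $t$ components $C_1,\ldots,C_t$ that are not adjacent to $r$. They are components of $G$, so each $C_i$ contains an edge $(a_i,b_i)$.

Let $W=\{a_i,b_i:i\le t\}$. The induced graph $G[W]$ is $S_t$ in the first case and $M_t$ in the second. Let $Z$ be the set of pairs inside $W$. Give these pairs cost 0, and all others cost 1. Every tree on $V$ costs at least $n-|W|$, with equality exactly when $W$ induces a subtree. If a member of $\mathcal T(G)$ attains equality, this subtree belongs to $\mathcal T(G[W])$.

It remains to extend an arbitrary $T_0\in\mathcal T(G[W])$ to a member of $\mathcal T(G)$. Choose $z_i\in W$ at distance at most 1 in $T_0$ from both $a_i$ and $b_i$. Attach the vertices of $C_i\setminus W$ as leaves to $z_i$, and attach all other vertices outside $W$ as leaves to $b_1$.

An edge of $G$ either lies inside some $C_i\cup\{b_i\}$ or has both ends outside $C_1\cup\cdots\cup C_t$. Its ends are then both within distance 1 of $z_i$, or both within distance 1 of $b_1$. So the extended tree belongs to $\mathcal T(G)$. ∎

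**Theorem 5.2** *There is a constant $\gamma>0$ such that the following hold for every graph $G$ without isolated vertices, where $s=s(G)$.*

*(a) Given $G$ and a 3-CNF formula with at most $\gamma s$ clauses, one can compute in polynomial time a metric such that satisfiability can be read from any cheapest member of $\mathcal T(G)$.*

*(b) For $s\ge2$, $\mathrm{xc}(P(G))\ge2^{\Omega(s/\log s)}$.*

**Proof:** For (a), take $\gamma=1/(2\beta)$, and combine Corollary 4.4, Lemma 5.1, and Observations 4.1 and 2.1(b).

For (b), we use two known bounds. Göös, Jain and Watson [9] give bounded-degree graphs on $N$ vertices whose independent set polytopes have extension complexity $2^{\Omega(N/\log N)}$. Their vertex cover polytopes are affinely isomorphic to these. Rothvoss [17] shows that the traveling salesman polytope on $N$ nodes has extension complexity $2^{\Omega(N)}$. It is a linear image of its directed version.

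By Lemmas 4.2, 4.3 and 5.1 and Observation 4.1, one of the two bounds applies to $P(G)$ with $N=\Omega(s)$. ∎

The logarithm in (b) comes only from [9]. A bound $2^{\Omega(N)}$ for bounded-degree graphs gives $2^{\Omega(s)}$ by the same proof. See the recent preprint [19] for work in this direction, which we do not use.

Call a sequence of graphs $G_n$ *constructible* if $G_n$ is defined for all large $n$, has $n$ vertices, and can be computed in time polynomial in $n$. The Exponential Time Hypothesis (ETH) implies that satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $2^{o(m)}$ [13].

**Corollary 5.3** *Let $G_n$ be a constructible sequence of graphs without isolated vertices, and consider minimization over $\mathcal T(G_n)$.*

*(a) If $s(G_n)=O(\log n)$, it is polynomial for arbitrary costs.*

*(b) If $s(G_n)/\log n\to\infty$, it is not polynomial even for metric costs, unless ETH fails.*

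*(c) If $s(G_n)\ge n^\varepsilon$ for a fixed $\varepsilon>0$, it is NP-hard even for metric costs.*

**Proof:** Part (a) follows from Theorem 3.5. For the other parts, given a formula with $m$ clauses, find the first $n$ with $\gamma s(G_n)\ge m$, and apply Theorem 5.2(a). In (c), $n$ is polynomial in $m$. In (b), for each $\delta>0$ the value $\lceil2^{\delta m}\rceil$ qualifies once $m$ is large. Hence $n=2^{o(m)}$, and a polynomial algorithm would decide satisfiability in time $2^{o(m)}$. ∎

## 6 $G$ is a path with isolated vertices

In this section we explain the role of isolated vertices. If $G$ has $i$ of them, the proof of Lemma 5.1 works with $s(G)-i$ in place of $s(G)$, by never choosing an isolated vertex as one of the components. So Corollary 5.3 remains true with $O(\log n)$ isolated vertices. Some restriction is needed, since the edgeless graph gives the ordinary minimum spanning tree problem. On the other hand, isolated vertices cannot be left out of the parameter in Theorem 3.5, unless P = NP.

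**Theorem 6.1** *Minimization over $\mathcal T(G)$ is NP-hard, even for metric costs, when $G$ consists of one path and isolated vertices.*

**Proof:** Satisfiability is NP-complete when each variable $x$ occurs in exactly three distinct clauses, positively in $a_x$ and $b_x$ and negatively in $c_x$. This follows from Tovey's reduction [18], after negating variables where necessary.

For each variable $x$, put four consecutive vertices $x_0,x_1,x_2,x_3$ on the path, and add an isolated vertex $o_x$. For each clause with $l$ literals, add $l-1$ isolated vertices, called its *slots*. The following pairs cost 0, and all others cost 1:

- each slot of $a_x$ with $x_0$ and $x_1$;
- each slot of $b_x$ with $x_1$ and $x_2$;
- each slot of $c_x$ with $x_0$, $x_1$ and $x_2$;
- $o_x$ with $x_2$, $x_3$, and the successor of $x_3$ on the path, if there is one.

Given a satisfying assignment, give each false literal its own slot in its clause, and use the edges listed for that occurrence. Add all listed edges at the vertices $o_x$, and attach the unused slots as leaves at cost 0. This is a feasible tree of cost 0.

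Conversely, in a feasible tree of cost 0, each edge of the path is *served* by a common neighbor of its ends. Set $x$ true if a slot of $c_x$ serves $(x_0,x_1)$ or $(x_1,x_2)$. Otherwise set $x$ false; then these edges are served by slots of $a_x$ and $b_x$. In both cases, each false literal uses a slot of its clause.

The edges served by one vertex $z$ are consecutive on the path. Indeed, the ends of a gap would be distinct neighbors of $z$ that are also connected in the tree without $z$. No slot serves an edge $(x_2,x_3)$, so each slot is used by at most one variable. Hence a clause with $l$ literals has at most $l-1$ false literals, and the formula is satisfied. Observation 2.1(b) makes the costs metric. ∎

## 7 Hop bounds larger than two

In this section we show that a small $s(G)$ no longer helps when the hop bound is at least 3. Denote by $\alpha(G)$ the largest size of an independent set in $G$.

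**Lemma 7.1** *Let $G$ have no isolated vertices, and let $t\geq1$. Then $\mathcal T_k(G)$ encodes $\mathcal T(S_t)$ if $k=3$ and $t<\alpha(G)$, or if $k\ge4$ and $t\le n/2-k$.*

**Proof:** We choose a set $W$ of $t+1$ vertices, a vertex $r\in W$, and a tree $F$ on $(V\setminus W)\cup\{r\}$. Let $Z$ be the set of pairs inside $W$. The pairs in $F\cup Z$ cost 0, and all others cost 1. The trees of cost 0 are the unions $F\cup T_0$, where $T_0$ is a tree on $W$. It suffices to arrange that $F\cup T_0\in\mathcal T_k(G)$ exactly when $T_0$, rooted at $r$, has depth at most 2.

For $k=3$, let $W$ be independent and let $F$ be a star with center $r$. Edges of $G$ outside $W$ are always satisfied. Every $a\in W$ has a neighbor in $G$. All its neighbors lie outside $W$, at tree distance one more than the depth of $a$. The claim follows.

For $k\ge4$, let $Q$ be the smaller class in a proper 2-coloring of a maximal spanning forest of $G$. Then $|Q|\le n/2$, and every vertex outside $Q$ has a neighbor in $Q$. Choose $W$ and $k-3$ further vertices $q_1,\ldots,q_{k-3}$ outside $Q$. Let $F$ be the path $r,q_1,\ldots,q_{k-3}$, with all remaining vertices outside $W$ attached to $q_{k-3}$.

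If $T_0$ has depth at most 2, then $F\cup T_0$ has diameter at most $k$. If some $a\in W$ has depth at least 3, then its neighbor in $Q$ is at tree distance at least $3+(k-2)>k$. ∎

**Theorem 7.2** *Let $G_n$ be a constructible sequence of graphs without isolated vertices. For every fixed $k\ge4$, minimization over $\mathcal T_k(G_n)$ is NP-hard, even for metric costs. The same holds for $k=3$ if $\alpha(G_n)\ge n^\varepsilon$ for a fixed $\varepsilon>0$, and in particular when $G_n$ is a Hamiltonian cycle or a Hamiltonian path.*

**Proof:** Given a formula with $m$ clauses, take $t\le\beta m$ from Corollary 4.4. Lemma 7.1 applies to this $t$ for some $n$ polynomial in $m$. Observations 4.1 and 2.1(b) give the required metric. ∎
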